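# PROJECTION AND CONTRACTION ALGORITHMS FOR DISCONTINUOUS PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Li proved that two inertial projection and contraction algorithms converge strongly to the minimum-norm solution of a solvable variational inequality in a Hilbert space when the operator is pseudomonotone, uniformly continuous and sequentially weakly continuous. We replace their line search by an averaging of normalized operator values. The same conclusion then holds for set-valued operators that are pseudomonotone on an open convex set containing the feasible set, have weakly compact convex values, and are merely upper sign-continuous. The algorithm stores a fixed number of vectors. If only this pseudomonotonicity is assumed, the generalized (Krasovskii) solutions form a closed convex set. When that set is nonempty, the algorithm converges strongly to its minimum-norm element, provided that only finitely many trial points fall in it. A second algorithm, with growing memory, converges strongly to a generalized solution whenever the dual problem is solvable, with no continuity or monotonicity. An example shows that no method, even a randomized one, finds an ordinary solution of every solvable pseudomonotone problem.

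**Keywords.** Projection and contraction method; Pseudomonotone mapping; Set-valued operator; Upper sign-continuity; Minimum-norm solution.

## 1. INTRODUCTION

This paper deals with variational inequalities whose operator may be discontinuous and set-valued. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $Q:H\rightrightarrows H$ be an operator whose domain $\operatorname{dom}Q=\{x:Qx\neq\emptyset\}$ contains $C$. The problem is:

$$\text{Find } z\in C \text{ and } q\in Qz \text{ such that } \langle q,y-z\rangle\ge0,\quad\forall y\in C. \tag{VIP}$$

Its solution set is denoted by $\Omega$. The solution set of the dual (Minty) problem is the closed convex set

$$\Omega_D=\{z\in C:\langle q,y-z\rangle\ge0,\ \forall y\in C,\ \forall q\in Qy\}.$$

For single-valued $Q$, the extragradient method [1] and the projection and contraction method [2, 3] first predict a point by a projected step and then correct the iterate using the operator at that point. Tan and Li [4] combined this idea with inertia and anchoring. One of their two schemes is

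$$\begin{cases}u_n=(1-\tau_n)\big(x_n+\alpha_n(x_n-x_{n-1})\big),\\ d_n=P_C(u_n-\beta\chi_nQu_n),\\ x_{n+1}=u_n-\psi\gamma_n\big(u_n-d_n-\beta\chi_n(Qu_n-Qd_n)\big).\end{cases} \tag{PCM}$$

Here $\gamma_n$ is explicit, $\beta\eta<1$, and $\chi_n$ is reduced until

$$\chi_n\|Qu_n-Qd_n\|\le\eta\|u_n-d_n\|. \tag{1.1}$$

Their Theorems 3.1 and 3.2 give strong convergence to the minimum-norm point of $\Omega\ne\emptyset$ when $Q$ is pseudomonotone and uniformly continuous on $H$, and sequentially weakly continuous on $C$. Similar assumptions appear in [5, 6].

Without continuity, (PCM) need not even be defined. Let $Q$ be the subdifferential of $|s|+t$ and let $C=\mathbb R\times[0,\infty)$. If the value $(1,1)$ is returned at $u_n=(0,1)$, then (1.1) would imply $2\le\sqrt2\,\beta\eta$. Hence the search never ends.

Several earlier works go beyond the setting of [4].

- For *monotone* set-valued operators in Hilbert spaces, strongly convergent explicit methods go back to Bruck [7]; see [8] for recent work.
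- In $\mathbb R^m$, Ye and He [9] and Burachik and Díaz Millán [10] treat *continuous* single-valued and set-valued operators with $\Omega_D\neq\emptyset$. Deng, Hu and Fang [11] give a strongly convergent line search method for nonmonotone equilibrium problems in Hilbert spaces.
- Konnov's combined relaxation methods [12] handle upper semicontinuous set-valued operators in $\mathbb R^m$ when $\Omega_D\neq\emptyset$. They build a separating hyperplane from convex combinations of operator values near the iterate, and they are the closest precursor of our prediction step.

Existence theory needs only upper sign-continuity [13, 14], a condition on signs along segments that does not imply local boundedness. We know of no explicit strongly convergent method at that level of generality.

Our contributions are as follows. In (1) and (2), $Q$ is pseudomonotone on an open convex set containing $C$.

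(1) The conclusion of [4] holds for our Algorithm 3.1 when $\Omega\ne\emptyset$ and $Q$ is upper sign-continuous with weakly compact convex values (Corollary 3.1). The algorithm has fixed memory and uses only the direction of one arbitrary element of each value. Every problem covered in [4] is included.

(2) Without any regularity, the set $\Omega^*$ of generalized solutions defined in Section 2 is closed and convex. If it is nonempty, Algorithm 3.1 converges strongly to its minimum-norm point $x^\dagger$ whenever $x^\dagger\in\Omega_D$, and also whenever only finitely many trial points lie in $\Omega^*$ (Theorem 3.1). In $\mathbb R^m$, if $C$ has interior points, random trial points make one of these conditions hold almost surely (Corollary 3.2).

(3) Algorithm 3.2 accumulates half-spaces and converges strongly to a point of $\Omega^*$ for every operator with $\Omega_D\ne\emptyset$ (Theorem 3.2).

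(4) If regularity is dropped altogether, no method can guarantee convergence to $\Omega$, even for pseudomonotone operators in the plane (Proposition 4.1).

The price is that iteration $n$ uses $K_n$ evaluations, where $K_n\to\infty$ as slowly as one likes.

Some tools are borrowed. The prediction step is dual averaging [15], and its estimate is the follow-the-leader argument of [16]. The correction has the form of an inexact proximal step with an enlargement term [17]. Accumulating half-spaces comes from [9, 18]. The category argument in Lemma 3.1 is modelled on the proof that monotone operators are locally bounded [19].

Section 2 introduces generalized solutions. Section 3 contains the algorithms and their analysis. Examples and limitations are given in Section 4, and Section 5 concludes.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(z,r)$ for the open ball, and $N_C(z)$ for the normal cone. The metric projection satisfies

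$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\quad\forall x\in H,\ \forall y\in C. \tag{2.1}$$

The operator $Q$ is called:

(1) *pseudomonotone* on a set $D$ if $\langle q,x'-x\rangle\ge0$ implies $\langle q',x'-x\rangle\ge0$ for all $x,x'\in D$, $q\in Qx$, $q'\in Qx'$;

(2) *upper semicontinuous* at $z$ if every weakly open set containing $Qz$ contains $Q(B(z,r))$ for some $r>0$;

(3) *upper sign-continuous* at $z$ [13], for convex $\operatorname{dom}Q$, if the following holds for each $y\in\operatorname{dom}Q$: when $\langle q,y-z\rangle\ge0$ for all $q\in Q(z+t(y-z))$ and all $t\in(0,1)$, then $\sup_{q\in Qz}\langle q,y-z\rangle\ge0$.

Property (2) implies (3), as does hemicontinuity of a single-valued operator. If $Q$ is pseudomonotone on $C$, then $\Omega\subset\Omega_D$.

Define the normalized operator by $Gx=\{q/\|q\|:q\in Qx\}$, with $0/\|0\|=0$. By contraposition, pseudomonotonicity on $D$ means that

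$$\langle g,x'-x\rangle>0\ \Longrightarrow\ \langle g',x'-x\rangle>0\qquad(x,x'\in D,\ g\in Gx,\ g'\in Gx'). \tag{2.2}$$

Following Krasovskii's treatment of discontinuous vector fields (see [20]), put

$$\overline Gz=\bigcap_{r>0}\overline{\operatorname{conv}}\,G(B(z,r)),\qquad \Omega^*=\{z\in C:\ \overline Gz\cap(-N_C(z))\ne\emptyset\}.$$

We call the points of $\Omega^*$ *generalized solutions*. They are the solutions of (VIP) with $\overline G$ in place of $Q$.

**Lemma 2.1.** *Let $z\in C$, and let $S$ be a nonempty weakly compact convex set disjoint from $-N_C(z)$. Then $\sup_{q\in S}\langle q,y-z\rangle<0$ for some $y\in C$.*

*Proof.* Strict separation gives $h$ such that $\sup_{q\in S}\langle q,h\rangle<0$ and $\langle v,h\rangle\le0$ for all $v\in N_C(z)$. By the bipolar theorem, $h$ is a limit of vectors $t(y-z)$ with $t>0$ and $y\in C$. Since $S$ is bounded, one of these vectors satisfies the same strict inequality. □

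**Lemma 2.2.** *Let $z\in C$.*

(i) *$z\notin\Omega^*$ if and only if there are $y\in C$ and $r>0$ such that*

$$\langle g,x-y\rangle\ge r,\quad\forall x\in B(z,r),\ \forall g\in Gx. \tag{2.3}$$

(ii) *If $z\notin\Omega^*$, every neighborhood of $z$ contains a ball $B(w,s)$ with $w\in C$ such that $\langle g,z-x\rangle>0$ for all $x\in B(w,s)$ and $g\in Gx$.*

(iii) *$\Omega^*$ is closed and contains $\Omega\cup\Omega_D$.*

(iv) *If $z\in\Omega^*$, $Qz$ is weakly compact and convex, and $Q$ is upper semicontinuous at $z$, then $z\in\Omega$.*

*Proof.* (i) If (2.3) holds, then $\langle g,z-y\rangle\ge r/2$ on $G(B(z,r/2))$, and hence on $\overline Gz$. Thus $z\notin\Omega^*$.

Conversely, let $z\notin\Omega^*$. The sets $\overline{\operatorname{conv}}\,G(B(z,r))$ are nested and weakly compact, so one of them misses $-N_C(z)$. Apply Lemma 2.1 to that set and decrease $r$.

(ii) Take $y$ and $r$ from (2.3), and let $w=z+t(y-z)$ with $t\in(0,1)$ small. Choose $s<tr$ so that $B(w,s)$ lies in $B(z,r)$ and in the given neighborhood. For $x\in B(w,s)$ and $g\in Gx$,

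$$(1-t)\langle g,z-x\rangle=t\langle g,x-y\rangle+\langle g,w-x\rangle\ge tr-s>0.$$

(iii) Closedness follows from (i), and $\Omega\subset\Omega^*$ follows from $Gz\subset\overline Gz$. Taking $x=w$ in (ii) gives $\Omega_D\subset\Omega^*$.

(iv) If $x_k\to z$ and $q_k\in Qx_k$, upper semicontinuity makes $\{q_k\}$ weakly bounded, hence bounded. So the values of $Q$ near $z$ are bounded by some $L>0$.

Suppose that $z\notin\Omega$. Lemma 2.1 gives $y\in C$ and $c>0$ with $\langle q,z-y\rangle>c$ for all $q\in Qz$. This inequality persists for the values of $Q$ near $z$. Therefore $\langle g,z-y\rangle\ge c/L$ on $\overline Gz$, and $z\notin\Omega^*$. □

**Lemma 2.3** ([21]). *Let $a_n\ge0$ and $t_n\in(0,1)$ with $\sum t_n=\infty$. If $a_{n+1}\le(1-t_n)a_n+t_nb_n$ for all large $n$ and $\limsup b_n\le0$, then $a_n\to0$.*

## 3. MAIN RESULTS

We use the following conditions.

(C1) $\Omega^*\ne\emptyset$. This holds whenever $\Omega\neq\emptyset$.

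(C2) $\operatorname{dom}Q$ is an open convex set containing $C$, and $Q$ is pseudomonotone on it.

(C3) $\tau_n\in(0,1)$, $\tau_n\to0$, $\sum\tau_n=\infty$, $\zeta_n>0$, and $\zeta_n/\tau_n\to0$.

(C4) $\{K_n\}$ is a sequence of positive integers with $K_n\to\infty$.

Condition (C3) is the one used in [4]. Fix $\rho>0$. The line search is replaced by the following procedure.

---

**Procedure A** (averaged prediction)

**Input:** $u\in H$ and an integer $K\ge1$. Set $\bar g_0=0$.

**Step 1.** For $j=1,\dots,K$:

- compute $d_j=P_C(u-\rho\bar g_{j-1})$;
- choose a *trial point* $y_j\in C$ with $\|y_j-d_j\|\le\rho/K$, for instance $y_j=d_j$;
- take any $g_j\in Gy_j$ and set $\bar g_j=\bar g_{j-1}+(g_j-\bar g_{j-1})/j$.

**Step 2.** Compute $d=P_C(u-\rho\bar g_K)$ and return

$$\delta=u-d,\qquad\Delta=\|\delta\|^2-\frac\rho K\sum_{j=1}^K\langle g_j,y_j-d\rangle .$$

---

The last sum is obtained from $\bar g_K$ and the running scalar $\sum_j\langle g_j,y_j\rangle$. So the number of stored vectors does not depend on $K$.

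---

**Algorithm 3.1** (inertial projection and contraction with averaging)

**Initialization:** Choose $\alpha>0$, $\psi\in(0,2)$ and $x_0,x_1\in H$.

**Step 1.** Compute $u_n=(1-\tau_n)(x_n+\alpha_n(x_n-x_{n-1}))$, where $\alpha_n=\min\{\alpha,\zeta_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\alpha_n=\alpha$ otherwise.

**Step 2.** Run Procedure A with input $(u_n,K_n)$ to obtain $(\delta_n,\Delta_n)$.

**Step 3.** Compute $x_{n+1}=u_n-\psi\gamma_n\delta_n$, where $\gamma_n=\max\{\Delta_n,0\}/\|\delta_n\|^2$ if $\delta_n\ne0$, and $\gamma_n=0$ otherwise.

Increase $n$ by one and return to Step 1.

---

We first study $\Omega^*$. For $z\in H$, let

$$V(z)=\{x\in\operatorname{dom}Q:\ \langle g,z-x\rangle>0\text{ for some }g\in Gx\}.$$

A point $w$ is an *algebraic interior point* of a convex set if, for every $h\in H$, the set contains $w+th$ for some $t>0$. The next lemma does the work that the continuity assumptions do in [4].

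**Lemma 3.1.** *Assume (C2). Let $w$ be an algebraic interior point of $\operatorname{conv}V(z)$. If $v_k\rightharpoonup z$ and $g_k\in Gv_k$, then*

$$\liminf_{k\to\infty}\langle g_k,v_k-w\rangle>0 .$$

*If moreover $z,w\in C$, then $z\notin\Omega^*$.*

*Proof.* The sets

$$F_N=\{x\in H:\langle g_k,v_k-x\rangle\ge0,\ \forall k\ge N\}$$

are closed, convex and increasing. Let $x\in V(z)$, and choose $g\in Gx$ with $\langle g,z-x\rangle>0$. For large $k$ we have $\langle g,v_k-x\rangle>0$, so $\langle g_k,v_k-x\rangle>0$ by (2.2). This shows that $\|g_k\|=1$ for large $k$. It also shows that the convex set $\bigcup_NF_N$ contains $V(z)$, and hence $\operatorname{conv}V(z)$.

Put $S_N=\{h:w+h\in F_N,\ w-h\in F_N\}$. These sets are closed, convex, symmetric and increasing. The assumption on $w$ gives $H=\bigcup_NNS_N$. By Baire's theorem some $S_N$ has an interior point. Being convex and symmetric, it contains a closed ball of some radius $s>0$ centered at the origin.

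Thus $w+sg_k\in F_N$ for every $k$. For large $k$ this gives $\langle g_k,v_k-w\rangle\ge s\|g_k\|^2=s$.

Finally, suppose that $w\in C$ and $z\in\Omega^*$. By Lemma 2.2(i), there are $v_k\in B(z,1/k)$ and $g_k\in Gv_k$ with $\langle g_k,v_k-w\rangle<1/k$. This contradicts the first assertion. □

**Lemma 3.2.** *Assume (C2).*

(i) *If $x\in C\setminus\Omega^*$, $g\in Gx$ and $z\in\Omega^*$, then $\langle g,x-z\rangle\ge0$.*

(ii) *$\Omega^*$ is closed and convex.*

(iii) *If $\Omega^*$ has an interior point, then $\Omega^*=\Omega_D$.*

*Proof.* (i) Suppose that $\langle g,z-x\rangle>0$. Since $\Omega^*$ is closed, there is $t\in(0,1)$ with $m=x+t(z-x)\in C\setminus\Omega^*$. The set

$$U=\{v\in\operatorname{dom}Q:\langle g,v-x\rangle>0\} \tag{3.1}$$

is an open neighborhood of $m$. Lemma 2.2(ii) gives a ball $B(w,s)\subset U$ with $w\in C$ such that $\langle g',m-v\rangle>0$ for all $v\in B(w,s)$ and $g'\in Gv$. For these $v$ and $g'$, (2.2) also gives $\langle g',v-x\rangle>0$. Hence

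$$t\langle g',z-v\rangle=\langle g',m-v\rangle+(1-t)\langle g',v-x\rangle>0 .$$

So $B(w,s)\subset V(z)$. Lemma 3.1 yields $z\notin\Omega^*$, a contradiction.

(ii) Suppose that a point $m\notin\Omega^*$ lies on a segment $[z_1,z_2]$ with $z_1,z_2\in\Omega^*$. Apply Lemma 2.2(ii) with the neighborhood $H\setminus\Omega^*$. We obtain $w\in C\setminus\Omega^*$ and $g\in Gw$ with $\langle g,m-w\rangle>0$. But (i) gives $\langle g,z_i-w\rangle\le0$ for $i=1,2$, which is impossible.

(iii) Suppose that $\Omega^*\ne\Omega_D$. Then, for some $x\in C$ and $g\in Gx$, the set $U$ in (3.1) meets $\Omega^*$. By convexity, the open set $W=U\cap\operatorname{int}\Omega^*$ is nonempty.

Choose $g_v\in Gv$ for each $v\in W$. By (2.2), $\langle g_v,v-x\rangle>0$. Baire's theorem gives $c>0$ and a ball $B(w,s)\subset W$ in which the points $v$ with $\langle g_v,v-x\rangle\ge c$ are dense. Choose $t>0$ with $z=w+t(w-x)\in W$, and decrease $s$ so that $(1+t)s<tc/2$. For $v$ in the dense set,

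$$\langle g_v,z-v\rangle=t\langle g_v,v-x\rangle+(1+t)\langle g_v,w-v\rangle>tc/2 .$$

Let $x'\in B(z,tc/2)$ and $g'\in Gx'$. Then $\langle g_v,x'-v\rangle>0$, so $\langle g',x'-v\rangle>0$ for all these $v$. Thus $\|g'\|=1$, and density gives $\langle g',x'-w\rangle\ge s$. By Lemma 2.2(i), $z\notin\Omega^*$. This contradicts $z\in W$. □

**Lemma 3.3.** *Assume (C2). Let $z\in\Omega^*$. If $Qz$ is weakly compact and convex and $Q$ is upper sign-continuous at $z$, then $z\in\Omega$.*

*Proof.* Suppose that $z\notin\Omega$. By Lemma 2.1 and the boundedness of $Qz$, there are $y\in C$ and $s>0$ such that $B(y,s)\subset\operatorname{dom}Q$ and

$$\sup_{q\in Qz}\langle q,y+h-z\rangle<0\qquad(\|h\|<s).$$

For each such $h$, upper sign-continuity gives $t_h\in(0,1)$ with $v_h=z+t_h(y+h-z)\in V(z)$.

Let $v$ lie strictly between $z$ and $v_h$. The vectors $z-v_h$, $v-v_h$ and $z-v$ are positive multiples of one another, so (2.2) gives $v\in V(z)$. Consequently,

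$$z+t(y+h-z)\in V(z)\qquad(0<t\le t_h).$$

Let $t_0$ be the number obtained for $h=0$, and put $w=z+\frac{t_0}2(y-z)\in C$. For $0<t\le\min\{t_h,t_0/2\}$,

$$w+\tfrac t2h=\tfrac12\big[z+t(y+h-z)\big]+\tfrac12\big[z+(t_0-t)(y-z)\big]\in\operatorname{conv}V(z).$$

Thus $w$ is an algebraic interior point of $\operatorname{conv}V(z)$. Lemma 3.1 gives $z\notin\Omega^*$, a contradiction. □

We now analyze Procedure A. For one call of it, write

$$D^2=\frac1K\sum_{j=1}^K\|d_j-u\|^2,\qquad\varepsilon_K=\frac{\rho^2(3+2\ln K)}K,$$

with $D\ge0$. The following estimates hold for every operator $Q$.

**Lemma 3.4.** *The output of Procedure A satisfies*

$$\frac\rho K\sum_{j=1}^K\langle g_j,y_j-x\rangle\le\langle\delta,u-x\rangle-\Delta,\quad\forall x\in C, \tag{3.2}$$

*and*

$$\|\delta\|^2+D^2\le2\Delta+2\varepsilon_K. \tag{3.3}$$

*Proof.* Note that $\bar g_j$ is the mean of $g_1,\dots,g_j$. The left side of (3.2) therefore equals $\|\delta\|^2-\Delta+\rho\langle\bar g_K,d-x\rangle$. By (2.1), $\rho\langle\bar g_K,d-x\rangle\le\langle\delta,d-x\rangle$. This proves (3.2).

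Put $d_{K+1}=d$ and $\Phi_j(x)=\rho\langle\bar g_j,x\rangle+\frac12\|x-u\|^2$. Since $d_j$ minimizes $\Phi_{j-1}$ over $C$,

$$\Phi_{j-1}(d_{j+1})\ge\Phi_{j-1}(d_j)+\tfrac12\|d_{j+1}-d_j\|^2 .$$

Also $j\Phi_j=j\Phi_{j-1}+\rho\langle g_j-\bar g_{j-1},\cdot\rangle$ and $\|g_j-\bar g_{j-1}\|\le2$. Hence

$$\begin{aligned}j\Phi_j(d_{j+1})&\ge j\Phi_j(d_j)+\tfrac j2\|d_{j+1}-d_j\|^2-2\rho\|d_{j+1}-d_j\|\\&\ge j\Phi_j(d_j)-2\rho^2/j\\&=(j-1)\Phi_{j-1}(d_j)+\rho\langle g_j,d_j\rangle+\tfrac12\|d_j-u\|^2-2\rho^2/j .\end{aligned}$$

Sum over $j$, divide by $K$, and use $\|y_j-d_j\|\le\rho/K$. This gives

$$\rho\langle\bar g_K,d\rangle+\tfrac12\|\delta\|^2\ge\frac\rho K\sum_{j=1}^K\langle g_j,y_j\rangle+\tfrac12D^2-\varepsilon_K .$$

By the definition of $\Delta$, this is (3.3). □

**Lemma 3.5.** *Consider calls of Procedure A with inputs $(u_k,K_k)$ such that $K_k\to\infty$, $\delta_k\to0$ and $D_k\to0$. Suppose that either $u_k\to z$, or (C2) holds and $u_k\rightharpoonup z$. Then $z\in\Omega^*$.*

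*Proof.* Since $u_k-\delta_k\in C$, we have $z\in C$. Suppose that $z\notin\Omega^*$. Then there is $w\in C$ such that

$$\liminf_{k\to\infty}\langle g_k,v_k-w\rangle>0\quad\text{whenever } v_k-u_k\to0\text{ and }g_k\in Gv_k. \tag{3.4}$$

In the first case, take $w=y$ from (2.3). In the second, take the center of a ball from Lemma 2.2(ii) that lies in $\operatorname{dom}Q$, and apply Lemma 3.1.

Use the index $(k,j)$ for step $j$ of call $k$. Let

$$J_k=\{j\le K_k:\|d_{k,j}-u_k\|\le\sqrt{D_k}+1/k\}.$$

By Markov's inequality, the proportion of indices outside $J_k$ is at most $D_k$. For large $k$, choose $j_k\in J_k$ minimizing $\langle g_{k,j},y_{k,j}-w\rangle$. Then $y_{k,j_k}-u_k\to0$, so (3.4) bounds these minima below by a positive constant for large $k$.

For the remaining indices, the Cauchy–Schwarz inequality gives

$$\frac1{K_k}\sum_{j\notin J_k}\langle g_{k,j},y_{k,j}-w\rangle\ge-D_k-D_k(\rho+\|u_k-w\|)\to0 .$$

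It follows that

$$\liminf_{k\to\infty}\frac\rho{K_k}\sum_{j=1}^{K_k}\langle g_{k,j},y_{k,j}-w\rangle>0 .$$

However, (3.3) implies $\Delta_k\ge-\varepsilon_{K_k}$. So (3.2) bounds the same expression above by $\|\delta_k\|\|u_k-w\|+\varepsilon_{K_k}\to0$, a contradiction. □

By Lemma 3.2(ii), Conditions (C1) and (C2) make $x^\dagger=P_{\Omega^*}(0)$ well defined.

**Theorem 3.1.** *Assume (C1)–(C4). The sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $x^\dagger=P_{\Omega^*}(0)$ in each of the following cases:*

(a) *$x^\dagger\in\Omega_D$;*

(b) *only finitely many of the trial points $y_{n,j}$ belong to $\Omega^*$.*

*Case* (a) *occurs if $Qx^\dagger$ is weakly compact and convex and $Q$ is upper sign-continuous at the single point $x^\dagger$. Under that hypothesis $x^\dagger$ is the minimum-norm solution of (VIP).*

*Proof.* For all large $n$ and all $j$, we have $\langle g_{n,j},y_{n,j}-x^\dagger\rangle\ge0$. In case (a) this follows from the definition of $\Omega_D$, and in case (b) from Lemma 3.2(i). We consider only such $n$. By (3.2),

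$$\langle\delta_n,u_n-x^\dagger\rangle\ge\Delta_n. \tag{3.5}$$

Put $\theta_n=\gamma_n^2\|\delta_n\|^2=\gamma_n\Delta_n$. Step 3 and (3.5) give

$$\|x_{n+1}-x^\dagger\|^2\le\|u_n-x^\dagger\|^2-\psi(2-\psi)\theta_n. \tag{3.6}$$

If $\Delta_n>0$, then $\delta_n\neq0$ by (3.5), and (3.3) yields

$$\theta_n=\frac{\Delta_n^2}{\|\delta_n\|^2}\ge\frac{\Delta_n^2}{2(\Delta_n+\varepsilon_{K_n})}\ge\frac{\Delta_n-\varepsilon_{K_n}}2 .$$

Thus $\Delta_n\le2\theta_n+\varepsilon_{K_n}$, whatever the sign of $\Delta_n$. Using (3.3) again,

$$\|\delta_n\|^2+D_n^2\le4\theta_n+4\varepsilon_{K_n}. \tag{3.7}$$

Let $v_n=x_n+\alpha_n(x_n-x_{n-1})$, so that $\|v_n-x_n\|\le\zeta_n$ and $u_n=(1-\tau_n)v_n$. Young's inequality gives

$$\|v_n-x^\dagger\|^2\le(1+\tau_n/2)\|x_n-x^\dagger\|^2+(1+2/\tau_n)\zeta_n^2 .$$

Therefore

$$\begin{aligned}\|u_n-x^\dagger\|^2&=(1-\tau_n)\|v_n-x^\dagger\|^2+\tau_n\|x^\dagger\|^2-\tau_n(1-\tau_n)\|v_n\|^2\\&\le(1-\tau_n/2)\|x_n-x^\dagger\|^2+3\zeta_n^2/\tau_n+\tau_n\big(\|x^\dagger\|^2-\|u_n\|^2\big).\end{aligned}$$

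Together with (3.6), this gives

$$\|x_{n+1}-x^\dagger\|^2\le(1-\tau_n/2)\|x_n-x^\dagger\|^2+\tau_nb_n, \tag{3.8}$$

where

$$b_n=3\zeta_n^2/\tau_n^2+\|x^\dagger\|^2-\|u_n\|^2-\psi(2-\psi)\theta_n/\tau_n .$$

We claim that $\limsup b_n\le0$. Otherwise (C3) gives $c>0$ and a subsequence along which

$$\|u_n\|^2+\psi(2-\psi)\theta_n/\tau_n\le\|x^\dagger\|^2-c .$$

Along it, $u_n$ is bounded and $\theta_n\to0$. By (3.7) and (C4), $\delta_n\to0$ and $D_n\to0$. Pass to a further subsequence with $u_n\rightharpoonup z$. Lemma 3.5 gives $z\in\Omega^*$, while weak lower semicontinuity of the norm gives $\|z\|^2\le\|x^\dagger\|^2-c$. This contradicts the definition of $x^\dagger$.

Lemma 2.3 applied to (3.8) now shows that $x_n\to x^\dagger$. The last assertions follow from Lemma 3.3 and the inclusions $\Omega\subset\Omega_D\subset\Omega^*$. □

**Corollary 3.1.** *Assume (C2)–(C4) and $\Omega\neq\emptyset$. Suppose that, at every point of $C$, the operator $Q$ is upper sign-continuous and has a weakly compact convex value. Then $\Omega^*=\Omega$, and Algorithm 3.1 converges strongly to the minimum-norm solution of (VIP), for all choices of the trial points and of the elements $g_{n,j}$.*

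*Proof.* Combine Lemma 2.2(iii), Lemma 3.3 and Theorem 3.1. □

**Corollary 3.2.** *Assume (C1)–(C4) and $H=\mathbb R^m$. If each trial point is a random variable with an absolutely continuous law, then $x_n\to x^\dagger$ almost surely.*

*Proof.* If $\Omega^*$ has an interior point, Lemma 3.2(iii) gives case (a). Otherwise the convex set $\Omega^*$ has Lebesgue measure zero, and case (b) holds almost surely. □

For example, if $\operatorname{int}C\ne\emptyset$ and the operator values are selected measurably, one may draw $y_{n,j}$ uniformly from $C\cap B(d_{n,j},\rho/K_n)$.

Our second algorithm keeps all the half-spaces produced by Procedure A. It needs neither (C2) nor (C3), and $Q$ may be defined on $C$ only.

---

**Algorithm 3.2** (averaged prediction with accumulated half-spaces)

**Initialization:** Choose $\alpha>0$, $\{\alpha_n\}\subset[0,\alpha]$ and $x_0,x_1\in H$. Set $C_0=H$.

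**Step 1.** Compute $u_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Run Procedure A with input $(u_n,K_n)$ to obtain $(\delta_n,\Delta_n)$.

**Step 3.** Set $C_n=\{x\in C_{n-1}:\langle\delta_n,u_n-x\rangle\ge\Delta_n\}$ and $x_{n+1}=P_{C_n}(0)$.

Increase $n$ by one and return to Step 1.

---

**Theorem 3.2.** *Let $Q$ be any operator with $C\subset\operatorname{dom}Q$ and $\Omega_D\ne\emptyset$, and assume (C4). Then the sequence of Algorithm 3.2 converges strongly to a point $\bar x\in\Omega^*$ with $\|\bar x\|\le\operatorname{dist}(0,\Omega_D)$.*

*If $Q\bar x$ is weakly compact and convex and $Q$ is upper semicontinuous at $\bar x$, then $\bar x\in\Omega$. If, in addition, $Q$ is pseudomonotone on $C$, then $\bar x$ is the minimum-norm solution of (VIP).*

*Proof.* By (3.2), $\Omega_D\subset C_n$ for every $n$. So the algorithm is well defined and $\|x_{n+1}\|\le\operatorname{dist}(0,\Omega_D)$. For $m>n\ge1$ we have $x_{m+1}\in C_n$, and (2.1) gives

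$$\|x_{m+1}-x_{n+1}\|^2\le\|x_{m+1}\|^2-\|x_{n+1}\|^2 .$$

Thus the norms converge and $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x$ satisfies the stated bound, and $u_n\to\bar x$.

Since $x_{n+1}\in C_n$, inequality (3.3) yields

$$\begin{aligned}\|\delta_n\|^2+D_n^2&\le2\|\delta_n\|\|u_n-x_{n+1}\|+2\varepsilon_{K_n}\\&\le\tfrac12\|\delta_n\|^2+2\|u_n-x_{n+1}\|^2+2\varepsilon_{K_n}.\end{aligned}$$

Hence $\delta_n\to0$ and $D_n\to0$, and Lemma 3.5 gives $\bar x\in\Omega^*$.

The second assertion is Lemma 2.2(iv). In the pseudomonotone case, $\bar x\in\Omega\subset\Omega_D$, so the norm bound forces $\bar x=P_{\Omega_D}(0)$. It is therefore the unique point of least norm in $\Omega$. □

## 4. EXAMPLES

We first give two classes of problems covered by Corollary 3.1 but not by [4]. We then examine the hypotheses.

**Example 4.1.** Let $H=L^2([0,1])$ and $C=\{x:|x(t)|\le1\text{ a.e.}\}$. Let $A$ be a bounded monotone linear operator, let $b\in H$, and put

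$$Tx=Ax+b+\partial\|\cdot\|_{L^1}(x).$$

This operator is monotone and upper semicontinuous, with nonempty weakly compact convex values. Its variational inequality is solvable because $C$ is bounded.

Let $Qx=c(x)Tx$, where $c:H\to(0,\infty)$ is an arbitrary function. Positive factors preserve the solution set, pseudomonotonicity, upper sign-continuity, and the compactness and convexity of the values. So Corollary 3.1 applies, although $Q$ may be unbounded on every ball.

**Example 4.2.** Let $\varphi:H\to\mathbb R$ be convex and continuous, and let $\ell(x)=\langle a,x\rangle+a_0$ be positive on $C$. On the open set $\{\ell>0\}$, define

$$f=\varphi/\ell,\qquad Qx=\partial\varphi(x)-f(x)a .$$

The subgradient inequality gives

$$\ell(y)\big(f(y)-f(x)\big)\ge\langle q,y-x\rangle,\quad\forall q\in Qx. \tag{4.1}$$

Using (4.1) in both directions shows that $Q$ is pseudomonotone. It is also upper semicontinuous with weakly compact convex values, so $\Omega=\Omega_D=\Omega^*$. By (4.1), this is the set of minimizers of $f$ on $C$. If a minimizer exists, Algorithm 3.1 converges strongly to the one of least norm.

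**Example 4.3.** Let $H=C=\mathbb R^2$. For $a,b\in\mathbb R$, define

$$Q_{a,b}(s,t)=\begin{cases}(\operatorname{sgn}(s-a),\,0),&s\ne a,\\(0,\,\operatorname{sgn}(t-b)),&s=a.\end{cases}$$

This operator is pseudomonotone. To see this, suppose that $\langle Q_{a,b}x,y-x\rangle\ge0$, and let $L$ be the line $s=a$.

- If $x\notin L$, then $y$ lies on the same side of $L$, so $Q_{a,b}y=Q_{a,b}x$.
- If $x\in L$ and $y\notin L$, then $\langle Q_{a,b}y,y-x\rangle>0$.
- If $x,y\in L$, the claim follows from the monotonicity of $\operatorname{sgn}$.

Here $\Omega=\Omega_D=\{(a,b)\}$, whereas $\Omega^*=L$.

By a *method* we mean a rule that assigns, to each finite list of previously returned operator values, the next query point and the current output. Both may be random vectors.

**Proposition 4.1.** *For every method there are $a,b\in\mathbb R$ such that, with probability one, its outputs on $Q_{a,b}$ do not converge to the unique solution $(a,b)$.*

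*Proof.* The operators $Q_{a,b}$ take only five values in all, so only countably many lists can occur. For each list, the first coordinate of the corresponding query has at most countably many atoms. Choose $a$ outside all these sets of atoms.

With probability one, no query lies on the line $s=a$, and the entire run is then the same for every $b$. The events that this run converges to $(a,b)$ are pairwise disjoint as $b$ varies. All but countably many of them have probability zero. □

**Remark 4.1.** We record three limitations. In (2) and (3) the trial points are $y_j=d_j$.

(1) By Proposition 4.1, the regularity hypothesis of Corollary 3.1 cannot be deleted for any algorithm. Likewise, $\Omega^*$ cannot be replaced by $\Omega$ in Corollary 3.2 or in the first assertion of Theorem 3.2.

(2) Theorem 3.1 is false if both (a) and (b) are omitted. Apply Algorithm 3.1 to $Q_{0,1}$ with $x_0,x_1$ on the line $s=0$. The run stays on that line and coincides with a run for the operator $t\mapsto t-1$ on $\mathbb R$. It converges to $(0,1)$ by Corollary 3.1, but $x^\dagger=(0,0)$.

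(3) Condition (C4) cannot be replaced by $K_n\le K$. Take $H=C=\mathbb R$ and $Qx=x-1$. Each trial point either equals $u_n$ or lies at distance at least $\rho/K$ from it. If $|u_n-1|<\rho/K$, then $g_{n,j}(y_{n,j}-u_n)\ge0$ for all $j$. So (3.2) with $x=u_n$ gives $\Delta_n\le0$, and $x_{n+1}=u_n$. Thus $x_n\to1$ would imply $x_{n+1}-x_n\le-\tau_n/2$ for large $n$, contrary to $\sum\tau_n=\infty$.

## 5. CONCLUSIONS

Averaging normalized operator values allows a fixed-memory projection and contraction algorithm to solve discontinuous, set-valued variational inequalities. For operators that are pseudomonotone on an open convex set containing $C$ and have weakly compact convex values, upper sign-continuity replaces both continuity assumptions of Tan and Li. Without it, the algorithms reach generalized solutions under the conditions of Theorems 3.1 and 3.2, and no method can guarantee an ordinary solution.

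We make no claim about convergence rates or numerical performance. We do not know whether the first assertion of Theorem 3.2 can be achieved with fixed memory in an arbitrary Hilbert space.
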